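# The Minimal Order of Moment Matching Models for Linear Hybrid Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how many states are needed to match the moment of a single-input single-output linear hybrid system at a hybrid signal generator of order $\nu$. The known designs for such systems use $\nu$ states, whereas rational interpolation generically needs $\lceil \nu/2\rceil$. We consider a known hybrid time domain, a generator of order $\nu\ge 6$ satisfying explicit rank conditions, and almost every exponentially stable system of order $n\ge 2\nu^2$. We prove that the least order of a linear time-varying model, with coefficients smooth on each closed flow interval, is the integer nearest to $2\nu/3$. The lower bound is caused by a single jump and does not involve the stability of the model. It is attained by a model whose free responses decay exponentially, and which is periodic when the jumps are periodic. For locally bounded measurable coefficients we prove the weaker lower bound $(3\nu-1)/5$.

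## 1. Introduction

*Linear hybrid systems* alternate intervals of linear flow with instantaneous linear jumps. Model reduction by moment matching replaces such a system with a smaller one that has the same steady-state output for all inputs produced by a given signal generator. A basic question about this method is how small the model can be.

Without jumps the answer is classical. Matching at a generator of order $\nu$ is a rational interpolation problem with $\nu$ conditions [1]. The standard family of solutions has order $\nu$, but if stability is disregarded the generic minimal order is $\lceil\nu/2\rceil$, see [2, 3]. Discontinuous generators have been considered in [4, 5], and [5] reports time-varying models with as many states as outputs for specific input signals. The systems reduced in those two works do not jump. For switched and hybrid systems, partial realisation and matching of Markov parameters have been studied in [6, 7], and balanced truncation in [8]. These methods do not prescribe a steady-state response.

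The closest work is that of Niu, Scarciotti and Astolfi [9], which extends [10]. It defines the moment of a linear hybrid system with possibly aperiodic jumps and matches it with a time-varying model of order $\nu$. To our knowledge, it has not been determined how far this order can be lowered.

This paper answers the question for the direct interconnection with one input and one output. Let $\nu\ge6$, let the generator satisfy Assumptions 2.1, 2.4 and 2.5 below, and set
$$r^*:=\left\lfloor \frac{2\nu+1}{3}\right\rfloor=\nu-\left\lfloor\frac{\nu+1}{3}\right\rfloor .$$
For almost every exponentially stable system of order $n\ge2\nu^2$ we prove the following.

- No model with coefficients smooth on the closed flow intervals matches the moment with fewer than $r^*$ states (Theorem 3.3).
- Some such model, with exponentially decaying free responses, matches it with exactly $r^*$ states (Theorem 4.6).
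- Even with locally bounded measurable coefficients, at least $(3\nu-1)/5$ states are needed (Theorem 5.2).

For instance, a generator of order 30 requires a smooth model of order 20, rather than 30 or 15.

The ratio $2/3$ has a simple origin. A model of order $\nu-s$ has zero state, just before a jump, on an $s$-dimensional space of generator trajectories. Such spaces depend on $s(\nu-s)$ parameters. A zero state imposes about $s^2$ conditions on the derivatives of the output on *each* side of the jump, which forces $\nu\ge 3s-1$.

The converse is harder, because the conditions are nonlinear and must be solved over the reals. We solve them by perturbing a degenerate solution, an idea used for pole placement in [11]. To obtain stability we use the structure of a reduced-order observer [12] and a sample-and-hold argument in the spirit of [13].

Section 2 formulates the problem. Section 3 proves the lower bound and Section 4 constructs models that attain it. Section 5 treats non-smooth models, Section 6 treats periodic jumps, and Section 7 concludes.

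**Notation.** Smooth means $C^\infty$, with one-sided derivatives at the ends of a closed interval. The $i$-th time derivative of $f$ is $f^{(i)}$, and $f^+$ is its value after a jump. The jump counter is omitted within a flow interval. Row vectors are identified with linear forms, and $\delta_{ik}$ is the Kronecker symbol. "Null" and "almost every" refer to Lebesgue measure.

We use the standard properties of the dimension of a semialgebraic set [14]. It is preserved by closure, it is not increased by projection, and it is at most the dimension of a projection plus the largest dimension of a fibre. We also use the fact that a real analytic set is a countable union of analytic manifolds.

## 2. Preliminaries and problem formulation

In this section we recall the setting of [9], state the problem, and describe the moment of a generic system.

### 2.1. Review of Hybrid Moment Matching

Fix a hybrid time domain $\mathcal H=\bigcup_{j\in\mathbb Z}[t_j,t_{j+1}]\times\{j\}$, with $t_0=0$ and $0<\underline\delta\le t_{j+1}-t_j\le\bar\delta<\infty$. Consider the system
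$$\dot x=A_cx+B_cu_c,\qquad x^+=A_dx+B_du_d,\qquad y=Cx, \tag{1}$$
with $x\in\mathbb R^n$ and scalar $u_c,u_d,y$. It is *exponentially stable* if there are $c>0$ and $\lambda\in(0,1)$ such that every time-ordered product of $k$ consecutive matrices $A_de^{A_c(t_{j+1}-t_j)}$ has norm at most $c\lambda^k$. The inputs are produced by the generator
$$\dot\omega=S\omega,\qquad \omega^+=J\omega,\qquad u_c=L_c\omega,\qquad u_d=L_d\omega, \tag{2}$$
with $\omega\in\mathbb R^\nu$. The following is part of the standing assumption of [9], and it is in force throughout.

**Assumption 2.1.** All trajectories of (2) are bounded on $\mathcal H$, the pair $(S,L_c)$ is observable, and $J$ is invertible.

Let $\Lambda$ be the fundamental matrix of (2), with $\Lambda(0,0)=I$, and put
$$U:=L_c\Lambda,\qquad D_j:=L_d\Lambda(t_j,j-1).$$
By observability, the rows $U,\dots,U^{(\nu-1)}$ are independent at all times. If (1) is exponentially stable, the equations
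$$\dot X=A_cX+B_cU,\qquad X^+=A_dX+B_dD_j$$
have a unique bounded solution on $\mathcal H$, given by the variation-of-constants series. We put $Y:=CX$. The generator trajectory $\Lambda v$ then produces the steady-state output $Yv$, and $Y\Lambda^{-1}$ is the *moment* $C\hat\Pi$ of [9].

### 2.2. Problem Formulation

A *model of order $r$* is a system on $\mathcal H$ of the form
$$\dot\xi=F_c\xi+G_cu_c,\qquad \xi^+=F_d\xi+G_du_d,\qquad \psi=H\xi, \tag{3}$$
with $\xi\in\mathbb R^r$. All coefficients may vary with $(t,j)$ and may be designed with knowledge of (1), (2) and $\mathcal H$. The model is *smooth* if $F_c,G_c,H$ are smooth on each closed flow interval. The models of [9, Theorem 3.5] are smooth.

**Definition 2.2.** Model (3) *matches the moment* if there is a function $P:\mathcal H\to\mathbb R^{r\times\nu}$ such that
$$\dot P=F_cP+G_cU,\qquad P^+=F_dP+G_dD_j,\qquad HP=Y. \tag{4}$$
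It is *convergent* if $\|\xi\|+|\psi|$ tends to zero exponentially along every solution with zero input.

Equations (4) say that, for each trajectory of (2), the model has a solution whose output is the steady-state output of (1). Any model whose steady-state outputs agree with those of (1), as required in [9, Problem 2.9], has this property. If the model is convergent, all its other solutions approach that one.

**Problem 2.3. (Minimal Order for the Direct Interconnection).** Find the least order of a smooth convergent model that matches the moment.

We use two rank conditions on the generator. The first says that its impulses are rich enough.

**Assumption 2.4.** For every $j$, the rows $D_i$ with $i<j$ span $\mathbb R^{1\times\nu}$.

The second is needed only for the upper bound.

**Assumption 2.5.** Whenever $a,b\ge0$ and $a+b\le\nu-1$, the rows $L_d$, $L_cS^i$ $(0\le i<a)$ and $L_cS^iJ$ $(0\le i<b)$ are independent.

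**Remark 2.6.** The assumptions can be met on every $\mathcal H$. Take $S$ skew-symmetric with simple eigenvalues $\lambda_l$, and $(S,L_c)$ observable. Assumption 2.1 then holds for all $(J,L_d)\in SO(\nu)\times\mathbb R^{1\times\nu}$.

The other two assumptions are countably many analytic rank conditions on this connected manifold. They hold almost everywhere provided each holds somewhere. For Assumption 2.5, use the transitivity of $SO(\nu)$ on subspaces of a given dimension. For Assumption 2.4, take $L_d=L_c$ and $J=e^{\varphi S}$. The determinant of $\nu$ consecutive rows $D_i$ is then a non-zero multiple of $\det[e^{\lambda_l(t_i+(i-1)\varphi)}]$. This trigonometric sum in $\varphi$ is not identically zero, since exactly one permutation produces its largest frequency.

### 2.3. On the Moment of a Generic System

At a jump time $t_j$, let $u_i^\mp$ and $y_i^\mp$ denote the left and right derivatives of order $i$ of $U$ and $Y$. The rows $u_i^\pm$ do not depend on system (1). Let $\eta^\pm_j$ be the $\nu\times\nu$ matrix with rows $y_0^\pm,\dots,y_{\nu-1}^\pm$. We call $\eta_j=(\eta_j^-,\eta_j^+)\in\mathbb R^{2\nu^2}$ the *jump data*. Finally, let $W_s$ be the matrix with rows
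$$U,\dots,U^{(s-1)},\;Y,\dots,Y^{(s-1)}.$$

**Lemma 2.7.** *Suppose Assumption 2.4 holds and $n\ge2\nu^2$. Let $Z_j\subset\mathbb R^{2\nu^2}$, $j\in\mathbb Z$, be null sets. Almost every exponentially stable system (1) has the following properties.*

(a) *$\eta_j\notin Z_j$ for all $j$.*

(b) *If $2s+2\le\nu$, then $W_s$ has full row rank everywhere on $\mathcal H$, and $W_{s+1}(t_j,j)$ has full row rank for all $j$.*

**Proof.** It suffices to treat one value of $j$.

The exponentially stable pairs $(A_c,A_d)$ form a connected set. Indeed, $A_d$ can be scaled to zero, after which $A_c$ is arbitrary. Given a stable pair, choose $k$ such that all products of $k$ consecutive transition matrices have norm at most $1/2$. They have norm at most $3/4$ on a complex neighbourhood of the pair. Hence the set is open, the series for $X$ converges locally uniformly, and $\eta_j$ is analytic in $(A_c,A_d)$. It is also bilinear in $C$ and $B:=(B_c,B_d)$.

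We claim that the jump data of the scalar systems
$$\dot x=-ax,\qquad x^+=\rho x+u_d,\qquad y=x,\qquad a>0,\ |\rho|<1,$$
span $\mathbb R^{2\nu^2}$. For these systems $y_i^\pm=(-a)^iX^\pm$, where
$$X^+=\sum_{k\ge0}\rho^ke^{-a(t_j-t_{j-k})}D_{j-k},\qquad X^-=\sum_{k\ge0}\rho^ke^{-a(t_j-t_{j-k-1})}D_{j-k-1}.$$
A linear form annihilating all these data gives vector polynomials $v^\pm(a)$ with $X^-v^-(a)+X^+v^+(a)=0$. The coefficient of $\rho^k$ yields
$$e^{-a(t_{j-k}-t_{j-k-1})}D_{j-k-1}v^-(a)+D_{j-k}v^+(a)=0 .$$
The exponential is not a rational function of $a$, so both terms vanish. Assumption 2.4 gives $v^\pm=0$, which proves the claim.

Take a direct sum of $n$ such systems whose data span. For this pair $(A_c,A_d)$ and $B_c=0$:

- the map $C\mapsto\eta_j$ is onto when all entries of $B_d$ equal one;
- the map $B_d\mapsto\eta_j$ is onto when all entries of $C$ equal one.

By analyticity both statements hold for almost every stable pair. Fix such a pair. Then $C\mapsto\eta_j$ is onto for almost every $B$, and Fubini's theorem gives (a). The statement about $W_{s+1}$ is a special case of (a).

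Now extend $Y$ analytically from $[t_j,t_{j+1}]$ to $\mathbb R$, and let $\eta(t)$ have rows $Y(t),\dots,Y^{(\nu-1)}(t)$. When $B_c=0$, the matrix $\eta(t)$ is $\eta_j^+$ with $C$ replaced by $Ce^{A_c(t-t_j)}$. Thus, for every $t$, the map $C\mapsto\eta(t)$ is onto for $B$ outside a proper algebraic set. Likewise, $B\mapsto\eta(t)$ is onto for $C$ outside a proper algebraic set. So $(C,B)\mapsto\eta(t)$ is a submersion outside the product of these sets, which has codimension at least two.

Rank deficiency of $W_s(t)$ has codimension $\nu-2s+1\ge2$ in $\eta(t)$. Consequently the analytic set
$$\{(t,C,B):\operatorname{rank}W_s(t)<2s\}$$
has fibres of dimension at most $3n-2$ over each $t$. Its dimension is at most $3n-1$, so its projection to the space $\mathbb R^{3n}$ of pairs $(C,B)$ is null. This proves (b). ∎

## 3. A Lower Bound for Smooth Models

In this section we count the conditions that a zero state imposes on the derivatives of the output.

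**Lemma 3.1.** *Let $h$ and $u$ be smooth scalar functions, and let $y(t)=\int_0^th(t,\tau)u(\tau)\,d\tau$ on one side of $0$. There are polynomials $p_d$, with $\deg p_d\le d$ and depending only on $h$, such that the derivatives $u_i,y_i$ at $0$ satisfy*
$$y_0=0,\qquad y_{i+1}=\sum_{k=0}^ip_{i-k}(k)\,u_k\quad(i\ge0). \tag{5}$$
*Every finite list $p_0,\dots,p_m$ with $\deg p_d\le d$ arises from a polynomial $h$.*

**Proof.** Write the Taylor series of $h$ as $\sum c_{ab}(t-\tau)^a\tau^b/(a!\,b!)$. Since
$$\int_0^t\frac{(t-\tau)^a}{a!}\frac{\tau^b}{b!}\frac{\tau^k}{k!}\,d\tau=\binom{k+b}{b}\frac{t^{a+b+k+1}}{(a+b+k+1)!},$$
equation (5) holds with $p_d(k)=\sum_{a+b=d}c_{ab}\binom{k+b}b$. These binomial coefficients form a basis of the polynomials in $k$ of degree at most $d$. ∎

From now on, $p_d$ always denotes a polynomial of degree at most $d$.

**Lemma 3.2.** *Fix rows $u_i\in\mathbb R^{1\times\nu}$ and a subspace $N\subset\mathbb R^\nu$ of dimension $s$, with $2s-1\le\nu$. The lists of rows $(y_0,\dots,y_{\nu-1})$ that satisfy (5) on $N$, for some polynomials $p_d$, form a linear space of codimension at least $s^2$.*

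**Proof.** We must bound the rank of the linear map $(p_d)\mapsto(y_i|_N)$ from above. Rank cannot decrease under a small perturbation of the $u_i$. We may therefore assume that $u_0,\dots,u_{s-1}$ are independent on $N$. Let $e_0,\dots,e_{s-1}$ be the dual basis of $N$.

By (5), the $s(s+1)/2$ numbers $y_ie_k$ with $i\le k$ vanish. The $s(s-1)$ numbers $y_{k+d+1}e_k$ with $0\le d\le s-2$ depend only on $p_0,\dots,p_{s-2}$, that is, on $s(s-1)/2$ parameters. The codimension is thus at least
$$\frac{s(s+1)}2+\frac{s(s-1)}2=s^2. \qquad ∎$$

**Theorem 3.3.** *Suppose Assumptions 2.1 and 2.4 hold, $\nu\ge6$ and $n\ge2\nu^2$. For almost every exponentially stable system (1), every smooth model that matches the moment has order at least $r^*$.*

**Proof.** Put $s=\lfloor(\nu+1)/3\rfloor+1$, so that $2s-1\le\nu\le3s-2$. If the order is smaller than $r^*$, then $\ker P(0,-1)$ contains a subspace $N$ of dimension $s$.

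For $v\in N$ and $t\in[t_{-1},0]$, equations (4) give
$$Y(t)v=\int_0^tH(t)\Psi(t,\tau)G_c(\tau)\,U(\tau)v\,d\tau, \tag{6}$$
where $\Psi$ is the transition matrix of $F_c$. If also $D_0v=0$, then $P(0,0)v=0$, and (6) holds on $[0,t_1]$ as well. By Lemma 3.1, the left derivatives satisfy (5) on $N$. The right derivatives satisfy (5) on $N\cap\ker D_0$, with possibly different polynomials.

The triples $(N,\eta^-,\eta^+)$ with these two properties form a semialgebraic set. The subspace $N$ ranges over a Grassmannian of dimension $s(\nu-s)$, and $\dim(N\cap\ker D_0)\ge s-1$. By Lemma 3.2, the set has dimension at most
$$s(\nu-s)+2\nu^2-s^2-(s-1)^2=2\nu^2+s(\nu-3s+2)-1<2\nu^2 .$$
Its projection to the space of jump data is a null set that does not depend on system (1). Lemma 2.7(a) completes the proof. ∎

**Remark 3.4.** Without jumps, $r$ states generically match either a generator of order $2r$, or a generator and a filter of order $r$ each. The second option has a hybrid version under the hypotheses of [9, Section 5]. Under the hypotheses of Theorem 3.3 the first does not, since the generator can have order at most $(3r+1)/2$.

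## 4. Models of Minimal Order

In this section we attain the bound of Theorem 3.3. We first choose the kernel of $P$ on the two sides of each jump, and then connect these choices along the flows. Throughout the section $\nu\ge6$ and
$$s:=\lfloor(\nu+1)/3\rfloor,\qquad q:=s-1 .$$
Then $r^*=\nu-s$, $\;q\ge1$, $\;3q+2\le\nu$ and $2s+2\le\nu$.

### 4.1. Design at the Jumps

We interlace the derivatives of an input and an output into one sequence
$$z=(z_0,z_1,\dots)=(y_0,u_0,y_1,u_1,\dots).$$
If $z_l=0$ for $l\le2k$, then (5) reduces to $R_{k,d}(z)=0$ for all $d\ge0$, where
$$R_{k,d}(z):=y_{k+d+1}-\sum_{c=0}^dp_{d-c}(k+c)\,u_{k+c}.$$

Let $z^0,\dots,z^m$ be real sequences with $z^k_{2k+1}\ne0$ for each $k$. The equations
$$R_{k,d}(z^k)=0,\qquad k=0,\dots,d, \tag{7}$$
prescribe $p_d(0),\dots,p_d(d)$ once $p_0,\dots,p_{d-1}$ are known. They therefore define *associated polynomials* $p_0,\dots,p_m$, and $p_d$ is a rational function of $z^0,\dots,z^d$.

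**Definition 4.1.** Such a list is a *chain* if, with its associated polynomials, each $z^k$ satisfies
$$z^k_l=0\quad(0\le l\le2k),\qquad R_{k,d}(z^k)=0\quad(0\le d<k). \tag{8}$$

We use three properties of chains.

1. Given $z^0,\dots,z^{k-1}$, condition (8) consists of $3k+1$ linear equations for $z^k$. It involves only entries of index at most $4k$.
2. All members of a chain satisfy (5) with common polynomials. For $d\le m$ this follows from (7) and (8). For $d>m$, choose $p_d$ by interpolation at $0,\dots,m$.
3. A chain remains a chain if its members are multiplied by non-zero constants. It also remains a chain if each entry $z_l^k$ is multiplied by $\epsilon^l$, with $\epsilon\neq0$, in which case $p_d$ is multiplied by $\epsilon^{2d+1}$.

We first construct a chain of finitely supported sequences.

**Lemma 4.2.** *There are sequences $\tilde z^0,\tilde z^1,\dots$, every initial list of which is a chain, such that*
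$$\tilde z^k_{2k+1}=1,\qquad \tilde z^k_{3k+2}\ne0,\qquad \tilde z^k_l=0\quad(l>3k+2).$$
*Moreover, with their associated polynomials, the matrix of the forms $R_{k,0},\dots,R_{k,k-1}$ in the variables $z_{2k+2},\dots,z_{3k+1}$ is invertible for every $k$.*

**Proof.** Let $m_d(k)$ be the determinant of $R_{k,0},\dots,R_{k,d-1}$ in the variables $z_{2k+1},\dots,z_{2k+d}$, with $m_0=m_{-1}=1$. It depends only on $p_0,\dots,p_{d-1}$.

When $z_{2k+1}=0$, we have $R_{k,0}=z_{2k+2}$ and $R_{k,c}=R_{k+1,c-1}$ for $c\ge1$. Hence
$$\det\frac{\partial(R_{k,0},\dots,R_{k,d-1})}{\partial(z_{2k+2},\dots,z_{2k+d+1})}=m_{d-1}(k+1). \tag{9}$$
In the matrix defining $m_{d+1}(k)$, the polynomial $p_d$ occurs only in the lower left entry, which is $-p_d(k)$. By (9), $m_{d+1}(k)$ is an affine function of $p_d(k)$ with slope $\pm m_{d-1}(k+1)$.

We construct $p_d$ and $\tilde z^d$ inductively, so that $m_{d+1}(k)\ne0$ for all integers $k\ge d$. At step $d$, equations (7) for $k<d$ fix $p_d(0),\dots,p_d(d-1)$. Thus
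$$p_d(k)=p_d^0(k)+\alpha\prod_{i=0}^{d-1}(k-i)$$
with $p_d^0$ known and $\alpha$ free. For each integer $k\ge d$, the induction hypothesis shows that $m_{d+1}(k)$ is a non-constant affine function of $\alpha$. Choose $\alpha$ outside the countable set of their zeros.

Set $\tilde z^d_{2d+1}=1$, and set all entries of index at most $2d$ or greater than $3d+2$ to zero. Solve $R_{d,0}=\dots=R_{d,d}=0$ for the remaining $d+1$ entries. This is possible because, by (9), the determinant is $m_d(d+1)\ne0$. If $\tilde z^d_{3d+2}$ were zero, the matrix defining $m_{d+1}(d)$ would have a non-trivial kernel, which is excluded. This completes the induction.

By (9), the last matrix in the statement has determinant $m_{k-1}(k+1)\ne0$. ∎

Fix a jump $j$ and write $D=D_j$. Let $z_l^\pm$ be the interlaced rows $y_0^\pm,u_0^\pm,y_1^\pm,\dots$. We call a list of vectors $(e_k)$ a *left chain* if the sequences $(z^-_le_k)_l$ form a chain. A *right chain* is defined in the same way with $z^+$. The vectors of either kind of chain are independent.

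**Lemma 4.3.** *Suppose Assumption 2.5 holds. For all jump data outside a proper algebraic set there are subspaces $N^-$ and $N^+$ of dimension $s$, spanned by a left chain and a right chain respectively, such that $N^-\cap\ker D\subset N^+$.*

**Proof.** By Assumption 2.5, a generic subspace $V\subset\mathbb R^\nu$ of dimension $3q+2$ has the following property. The forms $D$, $u_i^-$ $(i<a)$ and $u_i^+$ $(i<b)$ are independent on $V$ whenever $a+b\le3q+1$. Fix such a subspace.

We look for $e_{-1},\dots,e_q\in V$ such that $(e_0,\dots,e_q)$ is a right chain, $(e_{q-1},\dots,e_0,e_{-1})$ is a left chain, and
$$De_{-1}=1,\qquad De_k=0\quad(0\le k<q). \tag{10}$$
The spans of the two chains then have the required properties.

*Step 1: equations for the right chain.* For a sequence $z^k$, call the entries of index $l\ge3k+2$ its tail. Only finitely many entries matter below.

Any tails close to those of $\tilde z^0,\dots,\tilde z^{q-1}$ can be completed to a chain. To do so, for $k=0,\dots,q-1$ in turn, set $z^k_l=0$ for $l\le2k$, set $z^k_{2k+1}=1$, and solve (8) for $z^k_{2k+2},\dots,z^k_{3k+1}$. By Lemma 4.2, the resulting entries $z_l^k=\theta_{k,l}$, $l\le 3k+1$, are analytic functions of the tails. At the tails of the $\tilde z^k$ they equal $\tilde z^k_l$. Also put $\theta_{k,3k+2}:=\tilde z^k_{3k+2}$.

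For a parameter $\epsilon$, impose
$$z_l^+e_k=\epsilon^{3k+2-l}\,\theta_{k,l},\qquad 0\le l\le3k+2,\quad 0\le k<q, \tag{11}$$
where the functions $\theta_{k,l}$ are evaluated at the tails
$$\big(\epsilon^{\,l'-3k'-2}\,z^+_{l'}e_{k'}\big)_{l'\ge3k'+2},\qquad 0\le k'<q.$$
For $\epsilon\ne0$, equations (11) say that the sequences $(\epsilon^{l-3k-2}z_l^+e_k)_l$ are the completed chain. By property 3, $(e_0,\dots,e_{q-1})$ is then a right chain.

For $\epsilon=0$, equations (11) become linear:
$$z_l^+e_k=0\quad(l\le3k+1),\qquad z^+_{3k+2}e_k=\tilde z^k_{3k+2}. \tag{12}$$
At $\epsilon=0$ and any solution of (12), the tails are exactly those of the $\tilde z^k$. So (11) is analytic in $(\epsilon,e)$ near such a point.

*Step 2: solution at $\epsilon=0$.* For $-1\le k<q$ put $i=q-1-k$, the position of $e_k$ in the left chain. Together, (10), (12) and the left-chain equations (8) impose
$$1+(3k+3)+(3i+1)=3q+2$$
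linear equations on $e_k\in V$. Their coefficients depend only on the vectors $e_{k'}$ with $k'>k$. We can therefore solve for $e_{q-1},\dots,e_{-1}$ in turn, provided that each system is non-singular and each $u_i^-e_k$ is non-zero.

These requirements say that finitely many successively defined rational functions of the jump data do not vanish. It suffices to satisfy them for one choice of data.

Consider the families of $3q+2$ forms made of initial segments of $(u_l^-)$ and $(u_l^+)$, possibly $D$, and at least one of the rows $y_l^\pm$. By the choice of $V$, generic rows $y_l^\pm$ make every such family independent on $V$. Take such rows, replace $y_l^-$ by $\mu^ly_l^-$, and let $\mu\to\infty$. We claim, by induction on $i$, that:

- the system for $e_k$ is eventually non-singular;
- $e_k$ has a limit, on which $u_i^-$ is non-zero;
- $p_i=O(\mu^{2i+1})$.

For $d<i$, divide the equation $R_{i,d}=0$ by $\mu^{i+d+1}$. Since $i+d+1>2d+1$, it tends to $y^-_{i+d+1}e_k=0$. The limit system thus has the rows
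$$D,\qquad z_0^+,\dots,z^+_{3k+2},\qquad u_0^-,\dots,u^-_{i-1},\qquad y_0^-,\dots,y_{2i}^- ,$$
which are independent on $V$. Exactly one equation is inhomogeneous. Its row is $z^+_{3k+2}$ if $k\ge0$, and $D$ if $k=-1$. Replacing that row by $u_i^-$ gives another independent family, so $u_i^-$ does not vanish on the limit solution. Finally, (7) gives $p_i=O(\mu^{2i+1})$. The claim follows.

Hence the equations at $\epsilon=0$ have a solution for all data outside a proper algebraic set. Their Jacobian at this solution is block triangular, with the non-singular systems above as diagonal blocks. By the implicit function theorem, (10), (11) and the left-chain equations have a real solution for all small $\epsilon$. It depends continuously on $\epsilon$ and has $u_i^-e_k\ne0$.

*Step 3: the last vector.* After enlarging the exceptional set, we may assume that $z_0^+,\dots,z^+_{3q+1}$ are a basis of the forms on $V$. Put $\zeta_l=\epsilon^lz_l^+$, and use $\zeta_0,\dots,\zeta_{3q+1}$ as coordinates on $V$. In these coordinates, each form $\zeta_l$ with $l>3q+1$ tends to zero with $\epsilon$.

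Require of $e_q$ that
$$\zeta_l=0\quad(l\le2q),\qquad \zeta_{2q+1}=1,\qquad R_{q,d}(\zeta)=0\quad(d<q),$$
with the polynomials of the completed chain of Step 1. As $\epsilon\to0$, these polynomials tend to those of Lemma 4.2. The matrix of the last $q$ equations in $\zeta_{2q+2},\dots,\zeta_{3q+1}$ therefore tends to the invertible matrix of that lemma. So $e_q$ exists for small $\epsilon\neq0$. By property 3, it extends the right chain. ∎

### 4.2. Design along the Flows

On a flow interval, consider the linear algebraic equations
$$U^{(i)}\gamma=\delta_{i,s-1},\qquad Y^{(i)}\gamma=0,\qquad 0\le i<s, \tag{13}$$
for a function $\gamma(t)\in\mathbb R^\nu$. Their coefficient matrix is $W_s$. Repeated differentiation shows that any solution of class $C^{s-1}$ satisfies
$$U^{(i)}\gamma^{(b)}=(-1)^b\delta_{i+b,s-1},\qquad Y^{(i)}\gamma^{(b)}=0,\qquad i+b<s. \tag{14}$$
Define
$$N_\gamma(t):=\operatorname{span}\{\gamma(t),\dots,\gamma^{(s-1)}(t)\},\qquad K_k(t):=\bigcap_{i<k}\ker U^{(i)}(t).$$
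By (14), $N_\gamma$ has dimension $s$, $Y$ vanishes on it, and $\mathbb R^\nu=N_\gamma\oplus K_s$.

**Lemma 4.4.** *Let $N$ be spanned by a right (left) chain of length $s$ at $t_j$, and let $W_s$ have full row rank at $t_j$ on that side. Then (13) has a smooth solution near $t_j$, on that side, with $N_\gamma(t_j)=N$.*

**Proof.** Shift time so that $t_j=0$. By property 2 and Lemma 3.1, there is a polynomial $h$ such that
$$Y(t)v=\int_0^th(t,\tau)U(\tau)v\,d\tau+O(t^{2s}),\qquad v\in N, \tag{15}$$
with an analytic remainder. The forms $U,\dots,U^{(s-1)}$ are independent on $N$ near $0$. Let $\gamma_0(t)\in N$ be defined by $U^{(i)}(t)\gamma_0(t)=\delta_{i,s-1}$ for $i<s$.

Differentiate (15) $i<s$ times with $v$ fixed, and then put $v=\gamma_0(t)$. The boundary terms are multiples of $U^{(l)}(t)\gamma_0(t)$ with $l<i$, so they vanish. The remaining integral is $O(t^s)$, because $U(\tau)\gamma_0(t)=O(|t-\tau|^{s-1})$.

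Thus $\gamma_0$ solves (13) up to $O(t^s)$. Correcting it with a smooth right inverse of $W_s$ gives an exact solution $\gamma=\gamma_0+O(t^s)$. Then $N_\gamma(0)\subset N$, and the dimensions agree. ∎

**Lemma 4.5.** *Suppose that, on $[t_j,t_{j+1}]$, $W_s$ has full row rank everywhere and $W_{s+1}$ has full row rank somewhere. Let $N_a$ be spanned by a right chain at $t_j$, and $N_b$ by a left chain at $t_{j+1}$, both of length $s$. Then there are $c\ge1$ and matrices $P_a,P_b\in\mathbb R^{r^*\times\nu}$, with kernels $N_a,N_b$, that have the following property.*

*For every $\varepsilon>0$ there are smooth $F_c,G_c,H,P$ on this interval such that*
$$\dot P=F_cP+G_cU,\qquad HP=Y,\qquad P(t_j)=P_a,\qquad P(t_{j+1})=P_b,$$
*and every solution of $\dot\xi=F_c\xi$ satisfies*
$$\|\xi(t)\|+|H(t)\xi(t)|\le c\|\xi(t_j)\|,\qquad\|\xi(t_{j+1})\|\le\varepsilon\|\xi(t_j)\|.$$

**Proof.** *Step 1: a model from a solution of (13).* Let $\gamma$ be a smooth solution on the whole interval, and let $\Theta(t):K_s(t)\to\mathbb R^{r^*}$ be a smooth family of isomorphisms. Define $P$ to be $\Theta$ on $K_s$ and zero on $N_\gamma$, and put $G_c=(-1)^sP\gamma^{(s)}$. For $b<s$, equation (14) gives
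$$(\dot P-G_cU)\gamma^{(b)}=-P\gamma^{(b+1)}-(-1)^b\delta_{b,s-1}G_c=0 .$$
So both $\dot P-G_cU$ and $Y$ vanish on $\ker P$. Since $P$ has full row rank, they equal $F_cP$ and $HP$ for smooth $F_c$ and $H$.

The equation
$$\dot v=-\gamma\,U^{(s)}v \tag{16}$$
leaves $K_s(t)$ invariant. Along its solutions in $K_s$, the vector $\xi=Pv=\Theta v$ satisfies $\dot\xi=F_c\xi$ and $H\xi=Yv$. Hence (16) describes all free responses.

*Step 2: free parameters.* The solutions of (13) can be combined by a partition of unity. Choose a compact interior interval $\mathcal I$ near which $W_{s+1}$ has full row rank. There, let $\beta$ be a smooth solution of (13) with $s+1$ in place of $s$. Then $-\dot\beta$ solves (13) and $W_s\beta=0$. Using Lemma 4.4, fix a global solution that equals $-\dot\beta$ near $\mathcal I$ and gives the subspaces $N_a,N_b$ at the two ends. Fix also a family of isomorphisms $\Theta_0$. These choices determine $P_a$ and $P_b$.

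On $\mathcal I$, replace this solution by
$$\gamma=-\dot\beta+(\alpha+\dot\phi/\phi)\beta+\phi\, b,\qquad b(t)\in\mathcal B(t):=K_{s+1}(t)\cap\ker W_s(t).$$
Here $\alpha$, $\phi>0$ and $b$ are smooth, and $(\alpha,\phi,b)=(0,1,0)$ near the ends of $\mathcal I$. This is again a solution of (13).

Write $v\in K_s$ as $v=\chi+(w/\phi)\beta$, with $\chi\in K_{s+1}$ and $w=\phi\,U^{(s)}v$. Take $\Theta v=\Theta_0(\chi+w\beta)$ on $\mathcal I$, and $\Theta=\Theta_0$ elsewhere. Substitution in (16), using $U^{(s)}\dot\beta=-U^{(s+1)}\beta$, gives
$$\dot\chi=-\beta U^{(s+1)}\chi-bw,\qquad \dot w=-\alpha w+\phi\,U^{(s+1)}\chi,\qquad H\xi=Y\chi. \tag{17}$$
It remains to make the transition matrix of (17) across $\mathcal I$ arbitrarily small, with a fixed bound on its intermediate values.

*Step 3: two spanning properties.* Let $\Phi(t):\mathbb R^{r^*-1}\to K_{s+1}(t)$ be a fundamental solution of $\dot\chi=-\beta U^{(s+1)}\chi$ on $K_{s+1}$. With $\chi=\Phi\zeta$, $b=\Phi\hat b$ and $g=U^{(s+1)}\Phi$, system (17) becomes
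$$\dot\zeta=-\hat bw,\qquad\dot w=-\alpha w+\phi\,g\zeta. \tag{18}$$

First, the rows $g(t)$, $t\in\mathcal I$, span all forms on $\mathbb R^{r^*-1}$. Indeed, if $g\zeta\equiv0$ for a constant $\zeta$, then $\Phi\zeta$ is constant and is annihilated by $U(t)$ on $\mathcal I$. By observability it is zero.

Second, on any subinterval, $\int\hat b$ can be assigned arbitrarily by a smooth section $b$ of $\mathcal B$. Otherwise there is a constant row $\ell\ne0$ such that $\ell\Phi^{-1}$ vanishes on $\mathcal B(t)$ throughout the subinterval. The forms $Y,\dots,Y^{(s)}$ are independent on $K_{s+1}$, so
$$\ell=\sum_{i<s}a_iY^{(i)}\Phi$$
with smooth $a_i$. Since $Y^{(i)}\beta=0$, differentiation gives
$$0=\sum_{i<s}\big(\dot a_iY^{(i)}+a_iY^{(i+1)}\big)\Phi .$$
Hence $a_{s-1}=0$, then $a_{s-2}=0$, and so on. This contradicts $\ell\neq0$.

*Step 4: contraction.* Choose disjoint closed intervals $\mathcal I_1<\dots<\mathcal I_{r^*-1}$ in the interior of $\mathcal I$ such that the rows $g_i=\int_{\mathcal I_i}g$ form a basis. Let $(b_i)$ be the dual basis. For the moment allow piecewise smooth parameters with $\phi\ge0$ in (18). Setting two of the three parameters to zero yields three operations.

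- *Erase:* $w\mapsto\kappa w$, for any $\kappa\in(0,1]$, on any subinterval, using $\alpha\ge0$.
- *Read $i$:* $w\mapsto w+g_i\zeta$, on $\mathcal I_i$, using $\phi=1$.
- *Write $i$:* $\zeta\mapsto\zeta-b_iw$, on any subinterval, using $\hat b$.

Erase once. Then, for each $i$ in order, read $i$, write $i$ and erase. Set all parameters to zero in between. As $\kappa\to0$, the resulting map tends to
$$(\zeta,w)\mapsto\Big(\prod_i(I-b_ig_i)\zeta,\;0\Big)=(0,0).$$
The transition matrices from the start of $\mathcal I$ to intermediate times are bounded independently of $\kappa$.

Fix $\kappa$ small. Approximate the parameters in $L^1$ by smooth ones of the kind required in Step 2. By Gronwall's inequality the transition matrices converge uniformly. Nothing outside $\mathcal I$ depends on $\varepsilon$, so both estimates follow. ∎

We can now assemble the model.

**Theorem 4.6.** *Suppose Assumptions 2.1, 2.4 and 2.5 hold, $\nu\ge6$ and $n\ge2\nu^2$. For almost every exponentially stable system (1), there is a smooth convergent model of order $r^*$ that matches the moment. The answer to Problem 2.3 is therefore $r^*$ for almost every such system.*

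**Proof.** By Lemma 2.7, for almost every system Lemma 4.3 applies at every jump, and the rank hypotheses of Lemma 4.5 hold on every flow interval. Let $N_j^\pm$ be the subspaces obtained at $t_j$. Apply Lemma 4.5 on $[t_j,t_{j+1}]$ with $N_a=N_j^+$ and $N_b=N^-_{j+1}$, and let $c_j$ be its constant.

The matrix $P(t_j,j)$ vanishes on $\ker P(t_j,j-1)\cap\ker D_j$. Hence there are $F_d(j)$ and $G_d(j)$ such that
$$P(t_j,j)=F_d(j)P(t_j,j-1)+G_d(j)D_j,$$
and (4) holds.

Neither these matrices nor the constants $c_j$ depend on the contraction factors $\varepsilon_j$. Choose the latter so that $\varepsilon_j\|F_d(j+1)\|c_{j+1}\le1/2$. Along a free response, $c_j\|\xi(t_j,j)\|$ is then at least halved at each jump. This quantity bounds $\|\xi\|+|\psi|$ on the $j$-th flow interval, so the model is convergent. Minimality is Theorem 3.3. ∎

**Remark 4.7.** The rank hypotheses along the flows need only $\nu\ge2s+2$, which corresponds to an order close to $\nu/2$. The additional states are needed to cross the jumps.

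**Remark 4.8.** The design on a flow interval uses the time of the next jump, which the direct model of [9] does not need. Moreover, for aperiodic jumps we do not claim that the coefficients or the overshoots $c_j$ are bounded uniformly in $j$. Uniform bounds are obtained for periodic jumps in Section 6.

## 5. A Lower Bound for Non-smooth Models

Theorem 3.3 uses Taylor expansions of the model at a jump. In this section we show that giving up smoothness does not restore the ratio $1/2$.

Call (3) *measurable* if $F_c,G_c,H$ are measurable and bounded on each flow interval. In (4), $P$ is then Lipschitz on each flow interval, and the first and last equations are required almost everywhere. In this section $s$ is a general positive integer, and (13), (14) and $N_\gamma$ refer to that integer.

**Lemma 5.1.** *Suppose a measurable model of order at most $\nu-s$ matches the moment. Every subinterval of a flow interval contains an open interval on which (13) has a $C^{s-1}$ solution $\gamma$ with $N_\gamma\subset\ker P$.*

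**Proof.** Put $E_k=\ker P\cap K_k$, so that $E_0=\ker P$ and $E_\nu=0$. Pass to an open interval on which all $E_k$ have constant dimension. They then have locally Lipschitz bases. Let $m=\dim E_0\ge s$.

If $v$ is a Lipschitz section of $E_{k+1}$, then almost everywhere
$$P\dot v=-(F_cP+G_cU)v=0,\qquad U^{(i)}\dot v=-U^{(i+1)}v\quad(i\le k).$$
In particular $\dot v\in E_k$. If $E_k=E_{k+1}$, it follows that $U^{(k+1)}v=0$, so $E_{k+1}=E_{k+2}$. The dimensions therefore drop by one at each step until they reach zero. Thus $U,\dots,U^{(m-1)}$ are coordinates on $\ker P$.

Let $\gamma_0\in\ker P$ have coordinates $U^{(i)}\gamma_0=\delta_{i,m-1}$. We claim that $\gamma_0^{(b)}$ is a locally Lipschitz section of $E_{m-1-b}$ for each $b<m$. This is clear for $b=0$. If it holds up to $b-1$, then $\gamma_0^{(b)}$ exists almost everywhere and lies in $E_{m-1-b}$. The Leibniz rule, applied to the constants $U^{(i)}\gamma_0$, expresses its coordinates through derivatives of lower order. So it agrees almost everywhere with a locally Lipschitz function, and the claim follows.

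Since $Y=HP$ almost everywhere, continuity gives $Y\gamma_0^{(b)}=0$ for $b<m$. Differentiating yields $Y^{(i)}\gamma_0^{(b)}=0$ for $i+b<m$. Hence $\gamma_0$ satisfies (13) and (14) with $m$ in place of $s$. The function $\gamma=(-1)^{m-s}\gamma_0^{(m-s)}$ has the stated properties. ∎

**Theorem 5.2.** *Suppose Assumptions 2.1 and 2.4 hold, $\nu\ge6$ and $n\ge2\nu^2$. For almost every exponentially stable system (1), every measurable model that matches the moment has order at least $(3\nu-1)/5$.*

**Proof.** Put $s=\lfloor(2\nu+1)/5\rfloor+1$, so that $2s-1\le\nu$ and $5s>2\nu+1$. A model violating the bound has order at most $\nu-s$. We consider the jump at $t_0=0$.

Let $\mathcal X$ be the set of pairs $(N,\eta)$ with the following properties. The subspace $N$ has dimension $s$, and $\eta$ has rows $y_0,\dots,y_{\nu-1}$. The forms $u_0^-,\dots,u_{s-1}^-$ are independent on $N$. Finally, $N$ has a basis $g_0,\dots,g_{s-1}$ such that, for $0\le i,b<s$,
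$$\sum_{c=0}^b\binom bc u^-_{i+b-c}\,g_c=\delta_{b0}\delta_{i,s-1},\qquad \sum_{c=0}^b\binom bc y_{i+b-c}\,g_c=0. \tag{19}$$
The first group of equations determines the basis recursively from $N$. The second group imposes $s^2$ independent linear conditions on $\eta$, because it is triangular in the quantities $y_ig_b$. So $\mathcal X$ and its closure $\overline{\mathcal X}$ are semialgebraic of dimension at most $s(\nu-s)+\nu^2-s^2$.

Equations (19) are the derivatives of (13). Apply Lemma 5.1 at a sequence of times $t\uparrow0$. At each of them, change coordinates by $\Lambda(t,-1)^{-1}\Lambda(0,-1)$. This matrix tends to $I$ and turns $U^{(i)}(t)$ into $u_i^-$, so we obtain points of $\mathcal X$. By compactness of the Grassmannian, there is a subspace $N\subset\ker P(0,-1)$ with $(N,\eta_0^-)\in\overline{\mathcal X}$.

For $v\in N\cap\ker D_0$, equation (6) holds after the jump with a bounded kernel. Thus $|Y(t)v|\le c\int_0^t|U(\tau)v|\,d\tau$ for some constant $c$. For $0\le k\le s-2$, it follows that
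$$u_0^+v=\dots=u^+_{k-1}v=0\quad\Longrightarrow\quad y_0^+v=\dots=y_k^+v=0 . \tag{20}$$
The space $N\cap\ker D_0$ contains independent vectors $v_0,\dots,v_{s-2}$ such that $v_k$ satisfies the left-hand side of (20). For fixed $N$, therefore, (20) imposes at least $s(s-1)/2$ independent linear conditions on $\eta_0^+$.

The triples $(N,\eta^-,\eta^+)$ satisfying (20), with $(N,\eta^-)\in\overline{\mathcal X}$, form a semialgebraic set of dimension at most
$$2\nu^2+s(\nu-2s)-\frac{s(s-1)}2=2\nu^2+\frac s2(2\nu+1-5s)<2\nu^2 .$$
Its projection to the jump data is null, and Lemma 2.7(a) applies. ∎

## 6. The Special Case of Periodic Jumps

In this section $t_j=jT$ for some $T>0$. Assumption 2.4 then reduces to the observability of the pair $(e^{ST}J,L_d)$, and the design needs to be carried out only once.

**Corollary 6.1.** *Suppose the jumps are periodic and the hypotheses of Theorem 4.6 hold. The following statements hold on an open subset of full measure of the exponentially stable systems (1).*

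(i) *No smooth model of order less than $r^*$ matches the moment, whether or not it is periodic or stable.*

(ii) *There is a smooth, $T$-periodic, uniformly exponentially stable model of order $r^*$ whose steady-state output equals that of (1) for every trajectory of (2).*

**Proof.** Put $M=Je^{ST}$. Shifting $(t,j)$ to $(t+T,j+1)$ multiplies $U$ and $D_j$ on the right by $M$. By uniqueness of the bounded solution $X$, the same is true of $Y$.

In the proof of Theorem 4.6 we may therefore take $N_j^\pm=M^{-j}N_0^\pm$, design the model on one period, and repeat it. Equations (4) hold with $P(t+jT,j)=P(t,0)M^j$ for $t\in[0,T]$. The model is periodic and contracts over one period, so it has bounded coefficients and is uniformly exponentially stable. By Assumption 2.1, $P$ is bounded on $\mathcal H$. Hence $Pv$ is the steady-state response of the model, and its output is $Yv$.

This construction and the proof of Theorem 3.3 use only three conditions on the system:

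- $\eta_0$ avoids the closure of a semialgebraic set of dimension less than $2\nu^2$;
- $W_s$ has full row rank on $[0,T]$, where $s=\nu-r^*$;
- $W_{s+1}(0,0)$ has full row rank.

These conditions are open, and they hold almost everywhere by Lemma 2.7. ∎

## 7. Conclusion

We have determined the generic minimal order of smooth linear models for hybrid moment matching in the single-input single-output direct interconnection. Under the stated conditions on the generator, and for $\nu\ge6$ and $n\ge2\nu^2$, it is the integer nearest to $2\nu/3$. The order of the models in [9] can thus be lowered by about one third, and no further within the smooth class.

For measurable coefficients we have shown only that the generic minimum lies between $(3\nu-1)/5$ and $r^*$. Its exact value is left open. So are the smallest admissible $n$, the multivariable case, and the swapped interconnection.
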